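# On the consistency of Bayes estimates of the score

Claude

*Autonomous unpublished manuscript*

**Summary.** The score of a density $f$ is $\nabla\log f$. We ask when the score of the Bayes density estimate converges in mean square to the true score. For the Dirichlet mixture of normals with conjugate base measure, in any dimension, it does so at every density with finite Fisher information. No tail condition, further smoothness or Kullback–Leibler support is needed. The same posterior is $L^1$-consistent at every density. The proof compares the error in the score with the sensitivity of the marginal likelihood to blurring the prior. The comparison also covers normal mixtures with an arbitrary mixing prior and a suitable independent common variance. For a Dirichlet mixture of that type, it gives adaptive rates at subgaussian densities whose score is Hölder of order at most one.

## 1. Learning the score

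Diaconis and Freedman (1986) showed that the Bayes estimate of a location parameter can be inconsistent when the error law has a Dirichlet prior. Such a Bayesian never learns the score of the errors. If the observations are distinct, the posterior for location is the one obtained by taking the base density to be true, so the base score stays in the estimating equation. Barron (1986), in the discussion, blamed the poor likelihood of the Dirichlet. The usual replacement today is a mixture of normals. Does that prior learn the score?

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^k$, and let $\Pi$ be a prior on densities $g$. The marginal likelihood, the Bayes density estimate and its score are
$$m_n(x_1,\dots,x_n)=\int\prod_{i\le n}g(x_i)\,\Pi(dg),\qquad p_n(x)=\frac{m_{n+1}(X_1,\dots,X_n,x)}{m_n(X_1,\dots,X_n)},\qquad s_n=\nabla\log p_n .$$
Say $f$ has *finite Fisher information* if $\sqrt f$ has a square integrable weak gradient. Then $\nabla f=f\ell$, where the score $\ell$ satisfies $I(f)=\int|\ell|^2f<\infty$. The risk to be studied is the expected relative Fisher information,
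$$R_n=E\int|s_n-\ell|^2f .$$
Expectations are taken under $f$ unless otherwise stated.

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density and $I_k$ for the identity matrix. The *conjugate Dirichlet mixture* is the law of
$$g(x)=\int\phi_\Sigma(x-\mu)\,P(d\mu,d\Sigma),$$
where $P$ is a Dirichlet process with total mass $a>0$ and base probability density
$$\alpha(\mu,\Sigma)\propto(\det\Sigma)^{-(\nu+k+2)/2}\exp\Big\{-\tfrac12\operatorname{tr}\big[\big(\Psi+\tau(\mu-\mu_0)(\mu-\mu_0)^T\big)\Sigma^{-1}\big]\Big\}.\tag{1.1}$$
Here $\nu>k-1$, $\tau>0$, and $\Psi$ is positive definite. Priors of this kind go back to Ferguson (1983), Lo (1984), Escobar and West (1995), and Müller, Erkanli and West (1996).

**THEOREM 1.** *Let $\Pi$ be the conjugate Dirichlet mixture on $\mathbb R^k$, with any fixed values of its parameters.*

*(a) For every density $f$ and every $\gamma>0$,*
$$E\,\Pi\Big(\int|g-f|>\gamma\ \Big|\ X_1,\dots,X_n\Big)\to0 .$$

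*(b) For every density $f$ with finite Fisher information, $R_n\to0$.*

Earlier consistency theorems for these priors follow Schwartz (1965). They require $f$ to lie in the *Kullback–Leibler support*: $\Pi\{g:\int f\log(f/g)<\epsilon\}>0$ for all $\epsilon>0$. This is verified under moment and regularity conditions. See Ghosal, Ghosh and Ramamoorthi (1999), Tokdar (2006), Canale and De Blasi (2017), and the recent preprint arXiv:2612.37389. Part (a) dispenses with the requirement. It covers, for instance, compactly supported $f$ with $\int f\log f=\infty$, which lie outside that support because $g$ is almost surely bounded.

Part (b) is the main point. On the line, Stone (1975) and Bickel (1982) estimated the score under finite information alone, using kernel estimates with carefully tuned truncations. Bayes' rule turns out to need neither truncation nor tuning. Shen and Ghosal (2017) obtained posterior rates for density derivatives, with spline priors and smooth densities. Jiang and Zhang (2009) bounded a regularized score distance by the Hellinger distance, for two normal mixtures with the same variance. Wibisono, Wu and Yang (2024) used such bounds to find the minimax rate for Lipschitz scores. We know of no earlier Bayesian theorem on $R_n$ that assumes only finite information.

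Section 2 gives the inequality behind Theorem 1. Section 3 applies it to mixtures with a common variance. Proofs are in the appendices.

## 2. What if the prior were blurred?

Diaconis and Freedman proposed studying a prior by differentiating Bayes' rule with respect to it; see their Appendix B. Here one direction of perturbation is decisive. Replace the random density $g$ by $g*\phi_{tI_k}$. Then $m_n$ is convolved with a normal density on $\mathbb R^{kn}$. If $m_n$ is bounded and $C^2$, the log marginal likelihood has derivative $\Delta m_n/(2m_n)$ at $t=0$, where $\Delta$ is the Laplacian in all $kn$ variables. Put
$$B_n=\frac1{n+1}\,E\,\frac{\Delta m_{n+1}}{m_{n+1}}(X_1,\dots,X_{n+1}).$$
A positive $B_n$ means that, on average, the data would have preferred a blurred prior.

Measure the error of the density estimate itself by $\delta_n$, where
$$\delta_n^2=E\int\frac{(p_n-f)^2}{p_n+f}\le\min\Big\{E\int|p_n-f|,\ 2Eh^2(p_n,f)\Big\}\tag{2.1}$$
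and $h^2(p,f)=\int(\sqrt p-\sqrt f)^2$. Let $\|\cdot\|_q$ be the norm of $L^q(f)$, and define
$$\omega(\delta)=\inf_\psi\Big\{\|\ell-\psi\|_2+\delta^{1/2}\|\psi\|_4+\big(2\delta\,\|\operatorname{div}\psi+\psi\cdot\ell\|_2\big)^{1/2}\Big\},$$
the infimum being over $C^1$ vector fields. This function depends only on $f$. It is nondecreasing and bounded by $I(f)^{1/2}$. Smooth fields with compact support are dense in $L^2(f)$, so $\omega(\delta)\to0$ as $\delta\to0$.

**THEOREM 2.** *Let $f$ have finite Fisher information. Let $\Pi$ be any prior for which $m_{n+1}$ is positive and $C^2$, with $E(\Delta m_{n+1}/m_{n+1})^+<\infty$. Then $R_n$ and $B_n$ are finite, $R_n\le I(f)+2B_n$, and*
$$\Big|\sqrt{R_n}-\sqrt{B_n^+}\Big|\le\omega(\delta_n).\tag{2.2}$$
*In particular, suppose these conditions hold for all $n$ and $p_n\to f$ in $L^1$ in probability. Then $R_n\to0$ if and only if $\limsup B_n\le0$.*

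Thus a consistent Bayes estimate learns the score exactly when infinitesimal blurring stops improving the log marginal likelihood per observation. No constant in (2.2) depends on the dimension or on the prior.

The first integration by parts in the proof is the one used by Stein (1981) for superharmonic marginals and by Hyvärinen (2005) for score matching. Dawid and Musio (2015) applied Hyvärinen's score to marginal likelihoods. The additional observation here is that a prior with a random variance already contains its own blurred versions. This bounds $B_n$ from above without any study of the roughness of $g$.

**EXAMPLE.** Kullback–Leibler support alone does not suffice. Let $f$ be standard normal on the line, and give prior weight $2^{1-j}$ to
$$g_j(x)=f(x)\{1+j^{-1}\sin(j^2x)\},\qquad j\ge2 .$$
Then $f$ is in the Kullback–Leibler support. By Schwartz's theorem, each posterior weight $\pi_j$ tends to 0 almost surely. Hence $p_n/f\to1$ uniformly.

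However, $s_n-\ell=(f/p_n)\sum_j j\pi_j\cos(j^2x)$. Under $f$ these cosines have nonnegative inner products, and squared norms at least $1/2$. By the Cauchy–Schwarz inequality, for every $J$,
$$\int(s_n-\ell)^2f\ge\tfrac29\sum_jj^2\pi_j^2\ge\tfrac29J\Big(\sum_{j>J}\pi_j\Big)^2 .$$
So $R_n\to\infty$.

## 3. Normal mixtures with a common variance

Call $\Pi$ a *blurred prior* if it is the law of $g=Q*\phi_{SI_k}$, where:

- $Q$ is an arbitrary random probability on $\mathbb R^k$;
- $S>0$ is independent of $Q$ and has finite negative moments of all orders;
- $S$ has a density $w$ such that $e^{\kappa s}w(s)$ is nondecreasing on $(0,\infty)$ for some $\kappa>0$.

Inverse gamma and lognormal variances qualify.

**THEOREM 3.** *Let $\Pi$ be a blurred prior, and let $f$ have finite Fisher information. Then*
$$R_n\le I(f)+\frac{4\kappa}{n+1},\qquad \sqrt{R_n}\le\sqrt{\frac{2\kappa}{n+1}}+\omega(\delta_n).\tag{3.1}$$
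*Each of the following implies $R_n\to0$:*

*(a) $p_n\to f$ in $L^1$ in probability;*

*(b) $k=1$, and $p_n\to f$ weakly in probability;*

*(c) $f$ is in the Kullback–Leibler support, and $\int\exp(cs^{-k/2})w(s)\,ds<\infty$ for some $c>0$.*

*Under Kullback–Leibler support alone, $(R_1+\dots+R_n)/n\to0$.*

By (b), for blurred priors on the line, consistency in the weak sense of Diaconis and Freedman already implies consistency of the score.

For rates, fix $0<\beta\le1$ and $A>1$. Let $\mathcal F(\beta,A)$ consist of the positive $C^1$ densities with
$$|\ell(x)-\ell(y)|\le A|x-y|^\beta\ \text{ for all }x,y,\qquad\int e^{|x|^2/A}f(x)\,dx\le A .$$

**THEOREM 4.** *Let $g=Q*\phi_{SI_k}$, where $Q$ is a Dirichlet process with base measure $aN(0,I_k)$. Let $S$ be independent of $Q$, with $S^{-b}$ gamma distributed for some $0<b\le k/2$. For each $\beta\in(0,1]$ and $A>1$ there is a finite $C$ such that*
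$$\sup_{f\in\mathcal F(\beta,A)}R_n\le Cn^{-2\beta/(2\beta+2+k)}(\log n)^C\qquad(n\ge3).$$

The prior depends on neither $n$, $\beta$ nor $A$. For $\beta=1$, the exponent $2/(k+4)$ is the minimax exponent of Wibisono, Wu and Yang (2024), who attained it with a tuned, regularized kernel estimate.

**REMARKS.** (1) The risk $R_n$ has an exact meaning in the location problem. Suppose $f$ and all the densities $g$ are symmetric about 0. At $\theta=0$, the gradient of $\log m_n(X_1-\theta,\dots,X_n-\theta)$ differs from the efficient score $-\sum\ell(X_i)$ by a sum of $n$ terms. The $i$th term is odd in $X_i$ and even in each other observation. The terms are therefore orthogonal, and the difference has mean square $nR_{n-1}$.

(2) If $f=G*\phi_{I_k}$, then $I(f)\le k$. In the normal means problem with prior $G$, the regret of the rule $x+s_n(x)$ is $R_n$. For the conjugate Dirichlet mixture, Theorem 1 shows that this regret vanishes for every $G$.

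(3) The score theorems concern the posterior mean density. We prove nothing about the score of a single posterior draw. Theorem 1 gives no rate, and Theorem 4 gives no improvement for smoothness beyond $\beta=1$.

## APPENDIX A

**The score and the derivative of the marginal likelihood.**

**LEMMA A.1.** *Let $F$ be a density on $\mathbb R^d$ with finite Fisher information and score $L$. Let $m$ be positive and $C^2$, with $\int F(\Delta m/m)^+<\infty$. Put $v=\nabla\log m$. Then $v\in L^2(F)$, $\Delta m/m\in L^1(F)$, and*
$$\int F\,\frac{\Delta m}{m}=\int F\,v\cdot(v-L).$$

**PROOF.** Take smooth compactly supported cutoffs $0\le\chi_j\uparrow1$ with $\sup|\nabla\chi_j|\to0$, and put $\varphi_j=\chi_j\sqrt F$. Since $\Delta m/m=\operatorname{div}v+|v|^2$,
$$\int\varphi_j^2\frac{\Delta m}m=\int\varphi_j^2|v|^2-2\int\varphi_j\,v\cdot\nabla\varphi_j\ \ge\ \frac12\int\varphi_j^2|v|^2-2\int|\nabla\varphi_j|^2 .$$
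The left side is bounded above, and $\nabla\varphi_j\to\nabla\sqrt F$ in $L^2$. Hence $v\in L^2(F)$. The middle expression then converges to $\int Fv\cdot(v-L)$. On the left, apply monotone convergence to the positive and negative parts. □

**PROOF OF THEOREM 2.** Apply the lemma to $m=m_{n+1}$ and $F=f^{\otimes(n+1)}$. The last block of $v$ is $s_n(X_{n+1})$, and by exchangeability all blocks contribute equally. So $R_n<\infty$ and
$$B_n=E\int f\,s_n\cdot(s_n-\ell).$$
It follows that $R_n=I(f)+2B_n-E\|s_n\|_2^2$, and that
$$B_n-R_n=E\int f\,\ell\cdot(s_n-\ell).\tag{A.1}$$

Fix the sample and put $u=(p_n-f)/(p_n+f)$. Then $|u|\le1$ and $E\|u\|_2^2\le\delta_n^2$. The chain rule for weak derivatives gives $2\nabla u=(1-u^2)(s_n-\ell)$, that is,
$$s_n-\ell=2\nabla u+u^2(s_n-\ell).$$

Take $\psi$ for which the norms defining $\omega$ are finite. The function $(p,f)\mapsto f(p-f)/(p+f)$ has bounded derivatives for $p>0$, $f\ge0$. Hence the field $fu\psi$ is weakly differentiable, with divergence
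$$fu(\operatorname{div}\psi+\psi\cdot\ell)+f\psi\cdot\nabla u .$$
The field and its divergence are integrable, so the divergence integrates to 0. Therefore
$$\int f\psi\cdot(s_n-\ell)=-2\int fu(\operatorname{div}\psi+\psi\cdot\ell)+\int fu^2\psi\cdot(s_n-\ell).$$
Since $|u|\le1$, we have $\|u^2\psi\|_2\le\|\psi\|_4\|u\|_2^{1/2}$.

Write $\ell=\psi+(\ell-\psi)$ in (A.1) and use the Cauchy–Schwarz inequality. The result is
$$|B_n-R_n|\le y\sqrt{R_n}+z^2,$$
where $y=\|\ell-\psi\|_2+\delta_n^{1/2}\|\psi\|_4$ and $z^2=2\delta_n\|\operatorname{div}\psi+\psi\cdot\ell\|_2$. This gives $\sqrt{R_n}\le\sqrt{B_n^+}+y+z$ and $\sqrt{B_n^+}\le\sqrt{R_n}+y/2+z$. Taking the infimum over $\psi$ proves (2.2). The last assertion follows from (2.1). □

**LEMMA A.2.** *(a) For a blurred prior, $\Delta m_n\le2\kappa m_n$.*

*(b) For the conjugate Dirichlet mixture, let $K_n$ be the number of distinct components used by the sample, and let $\bar K_n$ be its posterior mean. There is a constant $\kappa$ such that $\Delta m_n\le2\kappa\bar K_nm_n$.*

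*In both cases $m_n$ is positive, bounded and $C^2$.*

**PROOF.** Boundedness and smoothness follow by differentiating under the integral, since $S^{-1}$ and $\Sigma^{-1}$ have all moments.

(a) Convolving $m_n$ with $\phi_{tI_{kn}}$ replaces $w(s)$ by $w(s-t)1\{s>t\}$, which is at most $e^{\kappa t}w(s)$. So $m_n*\phi_{tI_{kn}}\le e^{\kappa t}m_n$. Differentiate at $t=0$.

(b) Let $\lambda>0$ be the least eigenvalue of $\Psi$. By (1.1), the derivative of $\log\alpha$ with respect to $\Sigma$ in the direction $I_k$ is at least
$$\tfrac\lambda2\operatorname{tr}\Sigma^{-2}-\tfrac{\nu+k+2}2\operatorname{tr}\Sigma^{-1}.$$
Completing the square in each eigenvalue bounds this below by a constant $-\kappa$. Hence $\alpha(\mu,\Sigma)\le e^{\kappa t}\alpha(\mu,\Sigma+tI_k)$. As in (a), the functions
$$v_r(x_1,\dots,x_r)=\int\prod_{i\le r}\phi_\Sigma(x_i-\mu)\,\alpha(\mu,\Sigma)\,d\mu\,d\Sigma$$
satisfy $\Delta v_r\le2\kappa v_r$.

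Put $(a)_n=a(a+1)\cdots(a+n-1)$. The partition formula (Antoniak, 1974; Lo, 1984) is
$$m_n(x)=\frac1{(a)_n}\sum_{\mathcal C}\ \prod_{C\in\mathcal C}a\,(|C|-1)!\,v_{|C|}(x_C).\tag{A.2}$$
The sum runs over partitions $\mathcal C$ of $\{1,\dots,n\}$ into clusters, and its terms are proportional to their posterior probabilities. The factors in a term involve disjoint sets of variables. Thus the Laplacian of a term with $K$ clusters is at most $2\kappa K$ times that term. □

## APPENDIX B

**Consistency.** We use Schwartz's lemma: if $f$ is in the Kullback–Leibler support and $\epsilon>0$, then almost surely, for all large $n$,
$$m_n(X_1,\dots,X_n)\ge e^{-\epsilon n}\prod_{i\le n}f(X_i).\tag{B.1}$$
The next three lemmas are standard in kind. The step that removes the support condition comes in the proof of Theorem 1.

Call a sequence of function classes $\mathcal G_n$ *small* if, for each ball $D$ and each $\gamma>0$, the class $\mathcal G_n$ can be covered by $e^{o(n)}$ balls of radius $\gamma$ in $L^1(D)$. The sum of two small sequences is small. Let $\mathcal M(\sigma)$ be the class of subprobability mixtures of normal densities with covariances at least $\sigma^2I_k$. Let $\mathcal M(\sigma,r)$ consist of those with at most $r$ components.

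**LEMMA B.1.** *The sequence $\mathcal M(\sigma_n)$ is small if $\sigma_n^{-k}=o(n)$. The sequence $\mathcal M(1/n,r_n)$ is small if $r_n\log n=o(n)$.*

**PROOF.** Each $g\in\mathcal M(\sigma)$ has $\int|\nabla g|\le\sqrt k/\sigma$. By Poincaré's inequality, $g$ is within $\gamma/2$ in $L^1$ of its histogram on cubes of side $c_k\gamma\sigma$. Only $O(1+\sigma^{-k})$ cubes meet $D$. The first assertion follows, because the unit ball of $\ell^1$ in dimension $d$ has a $\gamma/2$-net of size at most $(1+4/\gamma)^d$.

For the second, write a component as $e^q$. Here $q$ is a concave quadratic, its Hessian has norm at most $n^2$, and $\max q\le k\log n$. If $e^q\le1/n$ on $D$, replace the component by 0. Otherwise $q(x)>-\log n$ at some $x\in D$, and there
$$|\nabla q(x)|^2\le2n^2\{\max q-q(x)\}\le2(k+1)n^2\log n .$$
So all coefficients of $q$ are $O(n^2)$. Rounding them to multiples of $n^{-k-1}$ changes $e^q$ by $O(1/n)$ on $D$, and leaves polynomially many possibilities. Covering the weights as before gives a net of size $\exp O(r_n\log n)$. □

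**LEMMA B.2.** *Let $\mathcal G_n$ be small, let $f_0$ be a density, and let $\gamma>0$. For $n/2\le N\le n$ there are sets $A_{n,N}\subset(\mathbb R^k)^N$ such that:*

*(i) $f_0^{\otimes N}(A_{n,N})\to1$, uniformly in $N$;*

*(ii) $g^{\otimes N}(A_{n,N})\le e^{-2\gamma^2N}$ for every density $g$ that is within $\gamma$ of $\mathcal G_n$ in $L^1$ and has $\int|g-f_0|>14\gamma$.*

**PROOF.** Choose a ball $D$ with $f_0$-probability above $1-\gamma$, and a $\gamma$-net $\{g_j\}$ for $\mathcal G_n$ in $L^1(D)$ of size $e^{o(n)}$. Put $C_j=\{x\in D:f_0>g_j\}$. Let $A_{n,N}$ be the event that, for every $j$, the fraction of the $N$ points in $C_j$ is at least $\int_{C_j}f_0-\gamma$. Hoeffding's inequality gives (i).

A density $g$ as in (ii) is within $2\gamma$ of some $g_j$ on $D$. Then
$$\int_{C_j}(f_0-g)\ge\int_D(f_0-g)^+-4\gamma>2\gamma .$$
Hoeffding's inequality now gives (ii). □

**LEMMA B.3.** *A bounded density $f_0$ vanishing outside a ball $D$ is in the Kullback–Leibler support of the conjugate Dirichlet mixture.*

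**PROOF.** Let $f_\epsilon$ be $(1-\epsilon)f_0$ plus $\epsilon$ times the uniform density on $D$, and put $g_\sigma=f_\epsilon*\phi_{\sigma^2I_k}$. For $\sigma\le1$, the functions $\log g_\sigma$ are uniformly bounded on $D$. Also $g_\sigma\to f_\epsilon$ a.e. as $\sigma\to0$. So for some $\sigma$,
$$\int f_0\log(f_0/g_\sigma)\le\epsilon-\log(1-\epsilon).$$

The mixing measure $P_0$ of $g_\sigma$ has compact support. Multiply the normal kernel by a continuous, compactly supported cutoff in $(\mu,\Sigma)$ that equals 1 on this support. The resulting functions, indexed by $x\in D$, are bounded and equicontinuous. Hence all $P$ in some weak neighborhood of $P_0$ give $g\ge(1-\epsilon)g_\sigma$ on $D$. That neighborhood has positive Dirichlet probability, because $\alpha>0$. Finally, $\epsilon$ is arbitrary. □

**PROOF OF THEOREM 1.** The idea is to absorb the awkward observations into the prior, and then apply Schwartz's argument to the rest.

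*Step 1: a small class carries the posterior, whatever the data.* Put $M=(\log n)^2$ and
$$\mathcal G_n=\mathcal M(1/M)+\mathcal M(1/n,n/M).$$
This sequence is small by Lemma B.1.

Condition on the data and on the partition, with cluster sizes $n_j$. Then
$$P=W_0P'+\sum_jW_j\delta_{(\mu_j,\Sigma_j)},$$
where $P'$ is a probability. The weights are Dirichlet$(a,n_1,n_2,\dots)$ and are independent of the cluster parameters. By conjugacy, $\Sigma_j^{-1}$ is Wishart with $\nu+n_j$ degrees of freedom and scale matrix at most $\Psi^{-1}$. So $\operatorname{tr}\Sigma_j^{-1}$ has conditional mean at most $Cn_j$.

Discard $W_0P'$. Discard also the clusters with $n_j\le M$ and $\operatorname{tr}\Sigma_j^{-1}>M^2$, and those with $n_j>M$ and $\operatorname{tr}\Sigma_j^{-1}>n^2$. At most $n/M$ clusters have $n_j>M$, so what remains of $g$ belongs to $\mathcal G_n$. By Markov's inequality, the discarded weight has conditional mean $O(1/M)$. Thus the posterior mean of the $L^1$ distance from $g$ to $\mathcal G_n$ tends to 0, uniformly in the data.

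*Step 2: a conditional form of (B.1).* Fix $0<\gamma<1/4$, and put $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. Choose $T$ so large that the set
$$G=\{x:|x|\le T,\ f(x)\le T\}$$
has $f$-probability $1-\eta$, with $\eta<\gamma$ and $H(\eta)<\gamma^2$. Put $f_0=f1_G/(1-\eta)$, so that $\int|f_0-f|=2\eta$.

Let $J=\{i\le n:X_i\in G\}$ and $N=|J|$. Given $J$ and $X_{J^c}$, the observations $X_J$ are a sample from $f_0$. In (A.2), keep only the partitions in which no cluster meets both $J$ and $J^c$. This gives
$$\frac{m_n(X)}{m_{n-N}(X_{J^c})}\ge\frac{(a)_N(a)_{n-N}}{(a)_n}\,m_N(X_J)\ge n^{-C}e^{-nH(N/n)}\,m_N(X_J).$$
Now $N/n\to1-\eta$. Lemma B.3 allows (B.1) to be applied to $f_0$. So with probability tending to 1, we have $N\ge3n/4$ and
$$\frac{m_n(X)}{m_{n-N}(X_{J^c})}\ge e^{-\gamma^2n}\prod_{i\in J}f_0(X_i).\tag{B.2}$$

For a fixed set $J$, let $\Pi_J$ denote probability in the Bayesian model conditional on the values $X_{J^c}$. There is no conditioning on $X_J$ lying in $G$. The left side of (B.2) is the density of $X_J$ under $\Pi_J$.

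Let $V_J$ be any event concerning $P$, the partition and $X_J$. Integrating over $X_J$, with $J$ and $X_{J^c}$ held fixed, shows that
$$E\big[\Pi(V_J\mid X)\,1\{\text{(B.2) holds}\}\ \big|\ J,X_{J^c}\big]\le e^{\gamma^2n}\,\Pi_J(V_J).\tag{B.3}$$

*Step 3: proof of (a).* Let $V_J$ be the event that $X_J\in A_{n,N}$, that $g$ is within $\gamma$ of $\mathcal G_n$, and that $\int|g-f_0|>14\gamma$. Under $\Pi_J$ and given $g$, the observations $X_J$ are a sample from $g$. Lemma B.2 therefore gives $\Pi_J(V_J)\le e^{-3\gamma^2n/2}$ when $N\ge3n/4$.

By (B.3), the posterior probability of $V_J$ tends to 0 in mean. The first condition defining $V_J$ holds with probability tending to 1, by Lemma B.2(i). The second holds with posterior probability tending to 1, by Step 1. Hence
$$E\,\Pi\Big(\int|g-f|>16\gamma\ \Big|\ X\Big)\to0 .$$

*Step 4: proof of (b).* Now let $V_J$ be the event that more than $\gamma n$ clusters lie entirely within $J$. Run the Pólya urn with the indices of $J^c$ first. The indicators that the later draws open new clusters are independent of one another and of the earlier observations. The indicator for draw $i$ has mean $a/(a+i-1)$. By Markov's inequality applied to the exponential of their sum,
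$$\Pi_J(V_J)\le e^{-\gamma n}\prod_{i\le n}\Big(1+\frac{(e-1)a}{a+i-1}\Big)\le n^Ce^{-\gamma n}.$$
By (B.3), the posterior probability of $V_J$ tends to 0 in mean.

Outside $V_J$ we have $K_n\le n-N+\gamma n$. So $\limsup E\bar K_n/n\le2\gamma$, and since $\gamma$ is arbitrary, $E\bar K_n=o(n)$. Lemma A.2(b) gives $B_n^+\to0$. Part (a) and convexity give $\delta_n\to0$. Theorem 2 completes the proof. □

**PROOF OF THEOREM 3.** Lemma A.2(a) and Theorem 2 give (3.1), and hence (a). Cases (b) and (c) will be reduced to (a).

(b) On the line, $f$ may be taken continuous. Let $D$ be a compact interval on which $f>0$. By (3.1), $E\int_Ds_n^2$ is bounded in $n$. For $x,y\in D$,
$$|\log p_n(x)-\log p_n(y)|\le|x-y|^{1/2}\Big(\int_Ds_n^2\Big)^{1/2}.$$
Thus, with high probability uniformly in $n$, the value $p_n(x)$ is within a factor close to 1 of its average over a sufficiently short fixed interval. These averages converge in probability to those of $f$. So $p_n(x)\to f(x)$ in probability wherever $f(x)>0$. By dominated convergence,
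$$E\int|p_n-f|=2E\int(f-p_n)^+\to0 .$$

(c) By (B.1), there are $\epsilon_n\to0$ with $n\epsilon_n\to\infty$ such that $m_n\ge e^{-n\epsilon_n}\prod f(X_i)$ with probability tending to 1. The densities with $S^{-k/2}\le n\sqrt{\epsilon_n}$ form a small sequence. The others have prior probability at most $Ce^{-cn\sqrt{\epsilon_n}}$. Lemma B.2 and Fubini's theorem give
$$E\,\Pi\Big(\int|g-f|>14\gamma\ \Big|\ X\Big)\le o(1)+e^{n\epsilon_n}\big(e^{-2\gamma^2n}+Ce^{-cn\sqrt{\epsilon_n}}\big)\to0 .$$

For the last assertion, use the bound of Barron (1987), which follows from the chain rule and Jensen's inequality:
$$\sum_{j<n}E\int f\log\frac f{p_j}\le n\epsilon-\log\Pi\Big\{g:\int f\log\frac fg<\epsilon\Big\}.$$
Since $h^2$ is at most the Kullback–Leibler divergence, the Cesàro means of $\delta_j^2$ tend to 0. The function $\omega$ is bounded and tends to 0 at 0, so the same holds for $\omega(\delta_j)^2$. Now use (3.1). □

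## APPENDIX C

**Rates.** The prior is that of Theorem 4. Constants depend only on the prior and on $k,\beta,A$, and $n$ is large. Put
$$\sigma=n^{-1/(2\beta+2+k)},\qquad\zeta=\sigma^{1+\beta}\log n,\qquad\epsilon=\zeta(\log n)^{C_0},$$
with $C_0$ sufficiently large. Note that $n\zeta^2=\sigma^{-k}(\log n)^2$.

The next lemma follows the method of Ghosal and van der Vaart (2007) and Shen, Tokdar and Ghosal (2013). We give the proof because a uniform bound in expectation is needed.

**LEMMA C.1.** *For $f\in\mathcal F(\beta,A)$, $Eh^2(p_n,f)\le C\epsilon^2\log n$.*

**PROOF.** *Approximation.* Since $\int f\ell=0$, the Hölder condition gives $|\ell(x)|\le C(1+|x|)$. Since $f$ puts mass between $1/2$ and 1 on a fixed ball, $|\log f(x)|\le C(1+|x|^2)$.

Choose $\rho=C\sqrt{\log n}$ with $\int_{|x|>\rho-2}f\le n^{-2}$, and let $D=\{|x|\le\rho\}$. On $D$ we have $f\ge n^{-C}$. Moreover,
$$|\log f(x+y)-\log f(x)-y\cdot\ell(x)|\le A|y|^{1+\beta}.$$
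Exponentiating and integrating against the normal kernel gives $f*\phi_{\sigma^2I_k}=f\,(1+O(\zeta))$ on $D$.

Tile space by cubes of side $\sigma$, and drop those not meeting $\{|x|\le\rho+1\}$. On each remaining cube, replace $f(x)\,dx$ by a positive measure with the same moments of degree below $r=\lceil\log n\rceil$. By Carathéodory's theorem, at most $r^k+1$ atoms per cube are needed. Call the resulting measure $Q_0$. It has mass $1-O(n^{-2})$ and at most $\sigma^{-k}(\log n)^C$ atoms.

The $r$th derivatives of $\phi_{I_k}$ along unit vectors are bounded by $\sqrt{r!}$. By Taylor's theorem, on $D$,
$$|Q_0*\phi_{\sigma^2I_k}-f*\phi_{\sigma^2I_k}|\le\sigma^{-k}\big(2k^{r/2}/\sqrt{r!}+e^{-1/(2\sigma^2)}\big),$$
which is smaller than any power of $1/n$.

*Prior mass.* Put $t=n^{-C_1}$. Let $U_1,U_2,\dots$ be the cubes of a grid of side $t$ that contain atoms of $Q_0$, and let $U_0$ be the rest of space. Write $Q(U_j)=Y_j/\sum_iY_i$, where the $Y_j$ are independent gamma variables. Their shape parameters lie between $n^{-C}$ and $a$.

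Let $\mathcal N$ be the event that $t\le Y_j-Q_0(U_j)\le2t$ for every $j$, and that $\sigma^2\le S\le\sigma^2+t$. If $C_1$ is large, then on $\mathcal N$,
$$g=f\,(1+O(\zeta))\ \text{ on }D,\qquad\int_{D^c}g=O(n^{-2}).\tag{C.1}$$
Each condition on a $Y_j$ has probability at least $n^{-C}$. The condition on $S$ has probability at least $n^{-C}\exp(-C\sigma^{-2b})$, and $2b\le k$. So $\Pi(\mathcal N)\ge e^{-n\epsilon^2}$.

*The denominator.* For $x\in D$, let $\xi(x)$ be the prior mean of $\log(g(x)/f(x))$ given $\mathcal N$. Put $\xi=0$ off $D$. By (C.1), $|\xi|\le C\zeta$ and $\int\xi f\ge-C\zeta^2$. By Hoeffding's inequality, outside an event of probability $O(1/n)$, all the $X_i$ lie in $D$ and $\sum\xi(X_i)\ge-n\epsilon^2$. Jensen's inequality then gives
$$m_n(X)\ge e^{-2n\epsilon^2}\prod_{i\le n}f(X_i).\tag{C.2}$$

*The numerator.* Put $H=\lceil3n\epsilon^2\rceil$, and use the stick-breaking representation of $Q$ (Sethuraman, 1994). Let $\mathcal G$ be the event that the first $H$ atoms have norm at most $n$ and total weight at least $1-1/n$, and that $n^{-1/b}\le S\le e^n$. The weight condition fails with probability at most $(a\log n)^H/H!$. The other conditions fail with probability $O(e^{-cn})$. So $\Pi(\mathcal G^c)\le Ce^{-3n\epsilon^2}$.

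Round the first $H$ atoms, their weights and $\log S$ to grids of polynomially small mesh. This covers the densities in $\mathcal G$ by $\exp(CH\log n)$ Hellinger balls of radius $Cn^{-1/2}$.

The Le Cam–Birgé theorem provides a test of $f$ against the ball of radius $h(f,g_0)/2$ about a density $g_0$, with both error probabilities at most $\exp\{-cnh^2(f,g_0)\}$; see Ghosal, Ghosh and van der Vaart (2000, Section 7). Apply it to each center at distance at least $\epsilon'=C_2\epsilon\sqrt{\log n}$ from $f$. Together with (C.2), this gives
$$E\,\Pi(h(g,f)>2\epsilon'\mid X)\le\frac Cn+e^{CH\log n-cn\epsilon'^2}+e^{2n\epsilon^2}\big(e^{-cn\epsilon'^2}+Ce^{-3n\epsilon^2}\big).$$
For large $C_2$ the right side is $O(1/n)$. The lemma follows from the convexity of $h^2$. □

**PROOF OF THEOREM 4.** For some positive constants $c_1,c_2$,
$$(\log w)'(s)=c_1s^{-b-1}-c_2/s .$$
This is bounded below, and $S$ has all negative moments, so the prior is blurred.

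For $0<t\le2$, take $\psi=\ell*\phi_{t^2I_k}$. The Hölder condition gives $|\psi-\ell|\le Ct^\beta$ and $|\operatorname{div}\psi|\le Ct^{\beta-1}$. The tail condition gives $\|\psi\|_4+\|\psi\cdot\ell\|_2\le C$. Therefore
$$\omega(\delta)^2\le C(t^{2\beta}+\delta t^{\beta-1}).$$
The choice $t=\delta^{1/(1+\beta)}$ yields $\omega(\delta)^2\le C\delta^{2\beta/(1+\beta)}$.

By Lemma C.1 and (2.1), $\delta_n\le C\sigma^{1+\beta}(\log n)^C$. Now (3.1) gives
$$R_n\le C/n+C\sigma^{2\beta}(\log n)^C,$$
which is the stated bound. The first inequality in (3.1) covers the finitely many remaining $n$. □
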